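# A short proof of MLE exact recovery in Gaussian tensor matching (Non-symmetric observations, Q&A)

Claude

*Autonomous unpublished manuscript*

## 1 Preliminary

**Correlated Gaussian tensors.**

We work in the model of Hu (2022). Let $\mathcal A,\mathcal B'\in\mathbb R^{n^{\otimes m}}$ be order-$m$ tensors such that, for some $\rho\in(0,1)$,

$$\begin{pmatrix}\mathcal A_{\boldsymbol\omega}\\ \mathcal B'_{\boldsymbol\omega}\end{pmatrix}\overset{\text{i.i.d.}}{\sim}\mathcal N\left(\mathbf 0,\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\right),\qquad \boldsymbol\omega\in[n]^m. \tag{1}$$

View tensors as vectors of length $N=n^m$ with Euclidean norm $\|\cdot\|$. A permutation $\pi$ of $[n]$ acts on them through the $N\times N$ permutation matrix $Q_\pi$ given by $(Q_\pi\mathcal A)_{\boldsymbol\omega}=\mathcal A_{\pi\circ\boldsymbol\omega}$. We observe $\mathcal A$ and $\mathcal B=Q_{\pi^*}\mathcal B'$, and we want to find $\pi^*$.

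**MLE.**

The likelihood of $\pi$ is a decreasing function of $\|\mathcal B-\rho Q_\pi\mathcal A\|$. Since $Q_\pi$ is orthogonal,

$$\hat\pi_{MLE}\in\arg\max_\pi\ \langle Q_\pi\mathcal A,\mathcal B\rangle .$$

The objective equals $\langle Q_{\pi\circ(\pi^*)^{-1}}\mathcal A,\mathcal B'\rangle$, so in analysing the MLE we may take $\pi^*=\mathrm{id}$. Write

$$\mathcal Y:=\frac{\mathcal B'}{\sqrt{1-\rho^2}}=\lambda\mathcal A+\mathcal Z,\qquad \lambda=\frac{\rho}{\sqrt{1-\rho^2}},$$

where $\mathcal Z$ is standard Gaussian and independent of $\mathcal A$. The MLE can fail only if one of the events

$$E_\pi=\{\langle Q_\pi\mathcal A,\mathcal Y\rangle\ge\langle\mathcal A,\mathcal Y\rangle\},\qquad \pi\ne\mathrm{id},$$

occurs.

## 2 Theorem

Theorem 1 of Hu (2022) states that there is a constant $C_0$ for which $\rho^2\ge C_0\log n/n^{m-1}$ guarantees exact recovery. The argument there works for every $C_0>4$. We obtain the same range, with an explicit error bound, using only the orthogonality and the trace of $Q_\pi$. This section contains the whole proof.

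**Theorem 1** (Exact recovery by the MLE)**.** *In model (1) with $n\ge2$, suppose that*

$$\rho^2\ge\frac{C_0\log n}{n^{m-1}}$$

*for a constant $C_0>4$. Then, for every $\pi^*$,*

$$\mathbb P(\hat\pi_{MLE}\ne\pi^*)\le\frac{\delta^2}{1-\delta},\qquad\text{where }\delta=n^{1-C_0/4}.$$

*In particular, the error probability tends to $0$ as $n\to\infty$, uniformly in $m$.*

*Proof of Theorem 1.* Let $\pi$ have $d\ge2$ unfixed points. The trace of $Q_\pi$ counts the tuples of fixed points, so

$$\operatorname{tr}Q_\pi=(n-d)^m\le N-dn^{m-1}.$$

There are at most $\binom nd d!\le n^d$ such permutations. Hence

$$\mathbb P(\hat\pi_{MLE}\ne\pi^*)\le\sum_{\pi\ne\mathrm{id}}\mathbb P(E_\pi)\le\sum_{d=2}^n n^d(1+\lambda^2)^{-dn^{m-1}/4}\le\sum_{d\ge2}\delta^d=\frac{\delta^2}{1-\delta},$$

where the second inequality is Proposition 1 below, and the third uses $(1+\lambda^2)^{-1}=1-\rho^2\le e^{-\rho^2}$. $\square$

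**Proposition 1** (Pairwise error in terms of the trace)**.** *Let $\mathcal A,\mathcal Z$ be independent standard Gaussian vectors in $\mathbb R^N$, and let $\mathcal Y=\lambda\mathcal A+\mathcal Z$ with $\lambda>0$. For every orthogonal matrix $Q$,*

$$\mathbb P\big(\langle Q\mathcal A,\mathcal Y\rangle\ge\langle\mathcal A,\mathcal Y\rangle\big)\le(1+\lambda^2)^{-(N-\operatorname{tr}Q)/4}.$$

*Proof of Proposition 1.* Put $M=(I-Q)/2$ and $V=M\mathcal A$. Since $\|Q\mathcal A\|=\|\mathcal A\|$, we have $\langle V,\mathcal A\rangle=\|V\|^2$, and the event in question is

$$\lambda\|V\|^2+\langle V,\mathcal Z\rangle\le0. \tag{2}$$

The eigenvalues $h_1,\dots,h_N$ of $M^\top M=(2I-Q-Q^\top)/4$ sum to $(N-\operatorname{tr}Q)/2$, and they lie in $[0,1]$ because $\|M\|_{\rm op}\le1$. By Markov's inequality, the probability of (2) is at most

$$\mathbb E\,e^{-\lambda^2\|V\|^2-\lambda\langle V,\mathcal Z\rangle}=\mathbb E\,e^{-\lambda^2\|V\|^2/2}=\prod_{j=1}^N(1+\lambda^2h_j)^{-1/2}\le(1+\lambda^2)^{-\sum_jh_j/2}.$$

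The first equality integrates out $\mathcal Z$. The second holds because $\|V\|^2=\sum_jh_jg_j^2$, where the coordinates $g_j$ of $\mathcal A$ in an orthonormal eigenbasis are i.i.d. $\mathcal N(0,1)$. The last step is Bernoulli's inequality $(1+\lambda^2)^h\le1+\lambda^2h$ for $h\in[0,1]$. $\square$

## 3 Q&A

### 1. What is simpler than before, and what is borrowed?

The union bound over the number of unfixed points, and the reduction to a Laplace transform of $\|Q_\pi\mathcal A-\mathcal A\|^2$, are as in Hu (2022) and Ganassali (2020). Hu then needs this norm to concentrate for all $\pi$ simultaneously. That step is referred to the proof of Corollary 1.1 in Ganassali (2020), which uses the Hanson–Wright inequality, estimates of two matrix norms and a second union bound. Section 2 bounds the Laplace transform directly, so it needs no concentration theorem, good event or asymptotic error term.

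The closest earlier argument is that of Dai, Cullina and Kiyavash (2019) for database alignment. **For permutation matrices, the inequality in Proposition 1 is theirs.** It follows from their Lemmas 4.1–4.4, which proceed in four steps:

- bound the error by a Bhattacharyya coefficient;
- write this as a block determinant and factor it over the cycles of the permutation;
- diagonalize the circulant matrix of each cycle;
- compare each nontrivial cycle with a 2-cycle.

Their last step already bounds a product of eigenvalues through their range and their sum. Our simplification is to use that idea once, on the whole operator, where orthogonality gives the range and the trace gives the sum. The block determinant, the cycles, the explicit spectra and the separate treatment of fixed points all drop out. Related cycle-by-cycle computations appear in Wu, Xu and Yu (2021) and Kunisky and Niles-Weed (2021).

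### 2. How small can $C_0$ be?

The critical value is $2$. This is not needed for Theorem 1, but the positive half follows from Proposition 1 with one more step.

**Theorem 2** (Critical constant)**.** *Consider model (1) with fixed $m\ge2$ and $n\to\infty$.*

*(a) If $\rho^2N\ge C_0\,n\log n$ for a constant $C_0>2$, then $\mathbb P(\hat\pi_{MLE}=\pi^*)\to1$.*

*(b) If $\rho^2N\le C_0\,n\log n$ for a constant $C_0<2$ and $\pi^*$ is uniformly random, then $\mathbb P(\hat\pi=\pi^*)\to0$ for every estimator $\hat\pi$.*

In (a) we control the component of the noise along the signal before taking the union bound. This is the idea of the tangential bound of Berlekamp (1980) in coding theory; see Sason and Shamai (2006). We implement it by applying Proposition 1 at a larger signal strength. Part (b) is the standard strong converse argument, going back to Wolfowitz (1957).

*Proof of Theorem 2.* (a) The event (2) shrinks as $\lambda$ grows, and $\lambda\ge\rho$, so we may assume $\lambda^2N=C_0n\log n$. Then $\lambda\to0$. Choose $\epsilon>0$ with $(1-5\epsilon)C_0>2$. Let $\mathbb P_t$ be the law of $(\mathcal A,\mathcal Y)$ when $\mathcal Y=t\mathcal A+\mathcal Z$, and define

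$$G=\{\|\mathcal A\|^2\le(1+\epsilon)N,\quad\langle\mathcal A,\mathcal Y-\lambda\mathcal A\rangle\ge-\epsilon\lambda N\}.$$

Chebyshev's inequality gives $\mathbb P_\lambda(G^c)\le 2/(\epsilon^2N)+1/(\epsilon^2\lambda^2N)=o(1)$.

Let $\pi$ have $d=xn$ unfixed points, and put $\mu=(1+x)\lambda$. On $G$,

$$\frac{d\mathbb P_\lambda}{d\mathbb P_\mu}=\exp\left(\frac{x^2\lambda^2}{2}\|\mathcal A\|^2-x\lambda\langle\mathcal A,\mathcal Y-\lambda\mathcal A\rangle\right)\le\exp\left((x+3\epsilon)\frac{\lambda^2Nx}{2}\right). \tag{3}$$

Since $\operatorname{tr}Q_\pi=N(1-x)^m\le N(1-x)^2$, we have, uniformly in $\pi$,

$$N-\operatorname{tr}Q_\pi\ge(1-o(1))\,Nx(2-x), \tag{4}$$

where the factor $1-o(1)$ is included only for use in Question 3. Also $\log(1+\mu^2)=(1-o(1))\mu^2$ uniformly, because $\mu\le2\lambda$. For large $n$, Proposition 1 therefore gives

$$\mathbb P_\mu(E_\pi)\le\exp\left(-(1-\epsilon)\frac{\mu^2Nx(2-x)}4\right)\le\exp\left(-(1-\epsilon)(1+x)\frac{\lambda^2Nx}2\right), \tag{5}$$

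where the second inequality uses $(1+x)(2-x)\ge2$ on $[0,1]$. Multiplying (3) and (5), and using $\lambda^2Nx=C_0d\log n$, we get

$$\mathbb P_\lambda(E_\pi\cap G)\le n^{-(1-5\epsilon)C_0d/2}.$$

The error probability is thus at most $\mathbb P_\lambda(G^c)+\sum_{d\ge2}n^{d-(1-5\epsilon)C_0d/2}=o(1)$.

(b) Let $L_\pi$ be the density of the data $(\mathcal A,\mathcal B/\sqrt{1-\rho^2})$ given $\pi^*=\pi$, relative to the law $\mathbb P_0$ of two independent standard Gaussian vectors. Then

$$\log L_{\pi^*}=\frac{\lambda^2}{2}\|\mathcal A\|^2+\lambda\langle\mathcal A,\mathcal Z\rangle.$$

As $\rho\to0$, this has mean at most $(C_0/2+o(1))\,n\log n$ and variance $O(n\log n)$. Fix $c\in(C_0/2,1)$. Chebyshev's inequality gives $\mathbb P(L_{\pi^*}>n^{cn})=o(1)$, and so

$$\mathbb P(\hat\pi=\pi^*)\le o(1)+\frac1{n!}\sum_\pi n^{cn}\,\mathbb P_0(\hat\pi=\pi)=o(1)+\frac{n^{cn}}{n!}=o(1).\qquad\square$$

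### 3. Does the argument cover super-symmetric observations?

It does when $m\ge2$ is fixed and we keep the entries with distinct indices. There is then one independent Gaussian pair for each $m$-subset of $[n]$, so $N=\binom nm$ and $Q_\pi$ permutes the subsets.

Hu (2022) points out the obstacle: $\pi$ may move the points of a subset and still map the subset to itself. A crude count is enough to handle it. Let $\pi$ have $d=xn$ unfixed points. A subset mapped to itself either consists of fixed points or contains a pair $\{i,\pi(i)\}$ with $\pi(i)\ne i$. Hence

$$\operatorname{tr}Q_\pi\le\binom{n-d}{m}+d\binom{n-2}{m-2}\le N(1-x)^2+Nx\,\frac{m(m-1)}{n-1},$$

which implies (4). The proof of Theorem 2 depends on the index set only through (4) and $N/(n\log n)\to\infty$. Therefore **Theorem 2 holds in this model with $N=\binom nm$.**

For $m=2$ this recovers the exact recovery threshold $\rho^2\sim4\log n/n$ of Ganassali (2020) and Wu, Xu and Yu (2021). Their achievability proofs use separate arguments for permutations with few and with many unfixed points. The choice $\mu=(1+d/n)\lambda$ treats all permutations at once.
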